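# Switched Max-Plus Linear-Dual Inequalities: Exact Length of Periodic Tests for Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched max-plus linear-dual inequalities (SLDIs) describe processes whose time windows depend on a sequence of modes, called a schedule. Zorzenon, Komenda, and Raisch gave an efficient method to analyze one periodic schedule. We determine exactly how long the analyzed periods must be to draw conclusions about all schedules. An SLDI with $n$ events is boundedly consistent under every schedule if it is so under the periodic schedules of period at most $T_n=\Theta(3^n/\sqrt n)$, the central trinomial coefficient. For every $n\ge2$, we construct an SLDI with $T_n$ modes for which no smaller bound works. When all schedules are admissible, we also find the exact period needed, with no restriction on the number of modes, to observe the worst cycle time per step. Finally, with only two modes and integer windows in $[0,2n]$, the shortest failing period can still be $3^{n-o(n)}$. In all three constructions, every mode is a P-time event graph.

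## 1. Introduction

P-time event graphs (P-TEGs) model processes whose operations have both minimum and maximum durations. In [1], Zorzenon, Komenda, and Raisch introduced SLDIs, which switch among the dynamics of several P-TEGs, for instance one for each product type. For an SLDI with $n$ events and a schedule that repeats a string $v$, their algorithm decides bounded consistency and computes the cycle times in time $O(|v|n^3+n^4)$. Intermittently periodic schedules are treated in [2].

The order of the products is often not known in advance, and one then wants guarantees that hold for all schedules. For max-plus automata, which have only lower time bounds, short schedules suffice: by a result of Gaubert [3], the worst mean growth rate is attained with a period of at most $n$. With time windows, an example in [1] shows that the behavior under a schedule cannot be deduced from that of the single modes. This raises the question of whether periodic schedules of some bounded period suffice and, if so, how large the bound is.

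We answer this question exactly. Let $T_n$ and $U_n$ be the coefficients of $X^0$ and $X^1$ in $(X^{-1}+1+X)^n$. Periods up to $T_n$ are sufficient to certify bounded consistency under all schedules, including aperiodic ones (Theorem 5), and they are necessary when the number of modes is unrestricted (Theorem 10). For SLDIs that pass this test, Gaubert's bound $n$ is replaced by exactly $U_n$, again for an unrestricted number of modes (Theorem 11). For $n=12$, the dimension of the case study in [1], these numbers are $73789$ and $69576$. The extremal examples have many modes and large windows. However, the base $3$ in the consistency test remains optimal for two modes and small integer windows (Theorem 14).

Our tools have antecedents in automata theory. The flow graphs of Section 3 are a variant of the frontier construction for two-way automata [4], and of the zigzag automata, with $2^{O(n)}$ states, used to study powers of one difference-bound relation [5]. The ordering of Section 4.1 and the test of Lemma 12 adapt an idea of Martynova and Okhotin [6], who ordered pairs of sets by interleaving their elements to obtain two-way automata with shortest accepted strings of length $\Omega(2^n)$. Their construction does not give $T_n$ here. Every event must now pass constraints in both directions of time, and a mode cannot directly constrain two events of the next step. We deal with this through a hierarchy of weights. To our knowledge, no sharp bound of this kind was available for SLDIs.

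### Notation

For $f\in\{-1,0,1\}$, $Z_f$ is the set of vectors in $\{-1,0,1\}^n$ whose entries sum to $f$. Thus $|Z_0|=T_n$ and $|Z_1|=|Z_{-1}|=U_n$. We recall that $T_n$ is the largest coefficient of $(X^{-1}+1+X)^n$, and that $T_n$ and $U_n$ are $\Theta(3^n/\sqrt n)$.

A *circuit* is a closed path; it is *elementary* if it repeats no node. The weight of a path or set of arcs is denoted by $\mathrm{wt}(\cdot)$. A circuit is *positive* if its weight is. Every positive circuit contains an elementary positive circuit. Except in (1), all operations are those of standard algebra.

## 2. Preliminaries

### 2.1 Switched max-plus linear-dual inequalities

An SLDI $\mathcal S$ with $n$ events consists of a finite set $\Sigma$ of modes and, for each $\mathsf z\in\Sigma$, matrices $A^0_{\mathsf z},A^1_{\mathsf z}\in(\mathbb R\cup\{-\infty\})^{n\times n}$ and $B^0_{\mathsf z},B^1_{\mathsf z}\in(\mathbb R\cup\{\infty\})^{n\times n}$. A trajectory $x:\mathbb N_0\to\mathbb R^n$ is *consistent* under schedule $w\in\Sigma^\omega$ if, for all $k$ and with $\mathsf z=w_{k+1}$,

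$$
\begin{aligned}
A^0_{\mathsf z}\otimes x(k)&\le x(k)\le B^0_{\mathsf z}\boxtimes x(k),\\
A^1_{\mathsf z}\otimes x(k)&\le x(k+1)\le B^1_{\mathsf z}\boxtimes x(k).
\end{aligned}\tag{1}
$$

Here $\otimes$ and $\boxtimes$ are the max-plus and min-plus products. A mode is a P-TEG if its inequalities are a collection of nonempty windows contained in $[0,\infty]$, on differences $x_i(k)-x_j(k)$ (unmarked places) and $x_i(k+1)-x_j(k)$ (marked places).

The SLDI is *boundedly consistent* under $w$ if it has a consistent trajectory whose delays $x_i(k)-x_j(k)$ are bounded. If $w=v^\omega$ for a nonempty string $v$, called a *subschedule*, we also require $x(k+|v|)\ge x(k)$, as in [1].

Let $\bar\Lambda^v$ be the set of $\lambda\in\mathbb R$ for which some consistent trajectory under $v^\omega$ satisfies $x_i(k+|v|)=x_i(k)+\lambda$ for all $i,k$. Such a trajectory is called *$v$-periodic with increment $\lambda$*. The *cycle times* are the elements of $\Lambda^v=\bar\Lambda^v\cap[0,\infty[$. We call $v$ *feasible* if $\Lambda^v\ne\emptyset$.

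**Proposition 1** ([1]). *An SLDI is boundedly consistent under $v^\omega$ if and only if $v$ is feasible.*

### 2.2 Precedence graphs of modes and subschedules

We represent a mode by a graph on nodes $1,\dots,n$, standing for $x(k)$, and $1',\dots,n'$, standing for $x(k+1)$. An arc of weight $a$ requires the time of its head to be at least the time of its tail plus $a$. Inequalities (1) give *inner* arcs $i\to j$, *forward* arcs $i\to j'$, and *backward* arcs $i'\to j$. Conversely, every weighted graph with arcs of these three kinds defines a mode. No arc may join two primed nodes.

The *strip* of a string $v$ has layers $0,\dots,|v|$ of $n$ nodes each. Its $k$th *slice* is a copy of the graph of $v_k$, placed between layers $k-1$ and $k$. Repeating $v$ in both directions gives the *infinite strip* of $v$. Identifying layers $0$ and $|v|$, and keeping parallel arcs distinct, gives the *ring* of $v$.

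The *winding number* $\mathrm{wn}(\gamma)$ of a circuit $\gamma$ of the ring is its number of forward arcs minus its number of backward arcs in the last slice. A finite system of difference inequalities is solvable exactly when its graph has no positive circuit. Hence

$$
\lambda\in\bar\Lambda^v\iff \mathrm{wt}(\gamma)\le\lambda\,\mathrm{wn}(\gamma)\ \text{ for all elementary circuits $\gamma$ of the ring of $v$.}\tag{2}
$$

## 3. Analysis of arbitrary schedules

### 3.1 Flow graphs

Let $F$ be a set of arcs of a mode $\mathsf z$. Define $\mathrm{in}(F)_i$ as the number of arcs of $F$ leaving $i$ minus the number entering $i$. Define $\mathrm{out}(F)_i$ as the number entering $i'$ minus the number leaving $i'$. The entries of either vector sum to the number of forward arcs minus the number of backward arcs of $F$. Adding the inequalities in $F$ shows that, whenever $w_{k+1}=\mathsf z$, consistent trajectories satisfy

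$$
\mathrm{out}(F)^\top x(k+1)-\mathrm{in}(F)^\top x(k)\ge \mathrm{wt}(F).\tag{3}
$$

We call $F$ an *$f$-flow* if both vectors belong to $Z_f$. The *flow graph* $H_f$ has node set $Z_f$. For each $f$-flow $F$ of each mode $\mathsf z$, it has an arc from $\mathrm{in}(F)$ to $\mathrm{out}(F)$ with label $\mathsf z$ and weight $\mathrm{wt}(F)$.

**Lemma 2.**

*(a) If $H_f$ has a circuit of weight $a$ labeled $v$, then $f\lambda\ge a$ for all $\lambda\in\bar\Lambda^v$.*

*(b) A union of node-disjoint elementary circuits of the ring of $v$, with total winding number $f\in\{-1,0,1\}$, gives a circuit of $H_f$ labeled $v$ with the same weight. The same holds, with $f=0$, for an elementary circuit of the strip of $v$.*

*Proof.* For (a), sum (3) along the circuit. For (b), take the arcs used in each slice. At most one of them enters any node and at most one leaves it, so their input and output vectors have entries in $\{-1,0,1\}$. Since in-degree equals out-degree in the union, the output of each slice is the input of the next. The common sum of entries is the winding number. In a strip, the first input and the last output are zero. ∎

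**Lemma 3.** *Let $\gamma$ be an elementary circuit of the ring of $v$ with winding number $\pm k$, where $k\ge1$. For every $l\ge1$, the ring of $v^{kl}$ has an elementary circuit with winding number $\pm1$ and weight $l\,\mathrm{wt}(\gamma)$.*

*Proof.* Follow $\gamma$ $l$ times in the infinite strip. Each traversal shifts the position by $\pm k|v|$ layers. Modulo $kl|v|$ layers, we obtain a circuit with the stated weight and winding number. Two of its visits that project to the same node of $\gamma$ are $jk|v|$ layers apart, with $0<j<l$. They are therefore distinct nodes. ∎

Infeasibility can be caused by two circuits that wind in opposite directions. The next lemma shows that one vector of $Z_0$ per layer is enough to record this conflict.

**Lemma 4.** *If $\bar\Lambda^v=\emptyset$, then $H_0$ has a positive circuit labeled by a power of $v$.*

*Proof.* A positive circuit of winding number zero, in the ring of any power of $v$, unrolls into a positive circuit in the strip of a power of $v$. That circuit contains an elementary positive one, and Lemma 2(b) applies.

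Suppose that no such circuit exists. By (2), there are elementary circuits $\gamma_1,\gamma_2$ with winding numbers $k>0$ and $-l<0$ such that $l\,\mathrm{wt}(\gamma_1)+k\,\mathrm{wt}(\gamma_2)>0$. By Lemma 3, the ring of $v^{kl}$ has two elementary circuits with winding numbers $1$ and $-1$ and positive total weight. If they shared a node, their concatenation would be a positive circuit of winding number zero. So they are disjoint, and Lemma 2(b) applies again. ∎

### 3.2 A finite test

**Theorem 5.** *For an SLDI with $n$ events, the following are equivalent:*

1. *it is boundedly consistent under every schedule;*
2. *every subschedule of length at most $T_n$ is feasible;*
3. *neither $H_0$ nor $H_{-1}$ has a positive circuit.*

*Proof.* Statement 1 implies statement 2 by Proposition 1.

If statement 3 fails, one of the two graphs has an elementary positive circuit. Its length is at most $T_n$, and its label is infeasible by Lemma 2(a). So statement 2 implies statement 3.

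Assume statement 3, and let $v$ be a subschedule. By Lemma 4 and (2), $\bar\Lambda^v$ is a nonempty closed interval. If its upper end were negative, (2) would give an elementary positive circuit with negative winding number. Lemmas 3 and 2(b) would then give a positive circuit of $H_{-1}$. Hence $v$ is feasible, which settles periodic schedules.

Now let $w$ be any schedule. Let $D\ge0$ be twice the maximum weight of a possibly empty path of $H_0$; this number is finite. In the strip of a prefix of $w$, add arcs of weight $-D$ between all ordered pairs of distinct nodes in each layer.

Consider an elementary circuit that uses $j$ added arcs. If $j=0$, it is not positive, by Lemma 2(b). If $j\ge1$, its original arcs form a $0$-flow in every slice, since it crosses each slice equally often in both directions. Consecutive flows match, except at layers where an added arc is used. They thus form at most $j+1$ paths of $H_0$, and the circuit has weight at most $(j+1)D/2-jD\le0$. Every prefix therefore admits a solution with all delays at most $D$.

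To pass to the limit, use the variables $y_i(k)=x_i(k)-x_1(k)\in[-D,D]$ and $\delta(k)=x_1(k+1)-x_1(k)$. Let $L$ bound the absolute values of the arc weights of the modes. For fixed $y$, each inequality involving $\delta(k)$ bounds it by a number in $[-2D-L,\,2D+L]$, so $\delta(k)$ can be clipped to this interval. The solution sets for longer and longer prefixes are then nested, nonempty, closed subsets of a product of compact intervals. A point of their intersection gives a consistent trajectory with delays at most $D$. ∎

### 3.3 Realization by P-TEGs

It is convenient to design examples with arbitrary weights and to convert them afterwards.

**Lemma 6.** *Let $\mathcal S$ have integer weights and no arcs $i\to i$. Let $\mathcal X$ be a finite set of consistent periodic trajectories whose subschedules, taken together, contain every mode. Let $D\ge1$ be an integer such that all $x\in\mathcal X$ satisfy*

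$$
|x_i(k)-x_j(k)|\le D,\qquad |x_i(k+1)-x_j(k)|\le D\quad\text{for all } i,j,k.\tag{4}
$$

*Add (4) to every mode and substitute $\tilde x_i(k)=x_i(k)+(i+nk)D$. In the resulting SLDI, every mode is a P-TEG with integer windows in $[0,2nD]$. Its consistent trajectories are the images of those of $\mathcal S$ that satisfy (4). A $v$-periodic member of $\mathcal X$ with increment $\lambda$ yields the cycle time $\lambda+nD|v|$.*

*Proof.* By (4), the differences $\tilde x_i(k)-\tilde x_j(k)$ with $i>j$, and all differences $\tilde x_i(k+1)-\tilde x_j(k)$, lie in $[0,2nD]$. Every inequality of a mode bounds one of these differences. The resulting windows are nonempty because the mode is used by a member of $\mathcal X$. The remaining claims follow from the substitution and from $\tilde x(k+1)\ge\tilde x(k)$. ∎

## 4. Optimality of the test

Let $n\ge2$ and $T=T_n$. We construct modes for which $H_0$ has a positive circuit, but every positive circuit visits all $T$ nodes. Since every suitable subset of the arcs of a mode is a flow, the difficulty is to prevent such subsets from acting as shortcuts.

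### 4.1 Two orders on $Z_0$

Let $s\in Z_0$ have entries $+1$ at $p_1<\dots<p_k$ and entries $-1$ at $r_1>\dots>r_k$. We identify $s$ with its *code*

$$(p_1,r_1,p_2,r_2,\dots,p_k,r_k,\infty).$$

We call the $p_j$ its *odd entries* and the $r_j$ its *even entries*. Sort the codes lexicographically as $s_1<s_2<\dots<s_T$. Then $s_1=(1,2,\infty)$, and $s_T=(\infty)$ is the zero vector.

We also use a second linear order. Write $s\sqsubset t$ if, at the first position $h$ where the codes differ, the entry of $s$ is larger and $h$ is odd, or it is smaller and $h$ is even. Let $\rho(t)$ be the number of vectors $s\sqsubset t$.

**Lemma 7.** *Let $2\le i\le T$, and let $c$ be the longest common prefix of $s_{i-1}$ and $s_i$. The two codes have one of the four forms in Table 1.*

| Type | $s_{i-1}$ | $s_i$ | Active arcs of mode $\mathsf z_i$ |
|---|---|---|---|
| I | $(c,p,r,\infty)$ | $(c,\infty)$ | $p\to r$ |
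| II | $(c,p,r,\infty)$ | $(c,\hat p,\hat r,\infty)$ | $p\to\hat p'$, $\ \hat r'\to r$ |
| III | $(c,r,\infty)$ | $(c,\hat r,\infty)$ | $\hat r'\to r$ |
| IV | $(c,r,\infty)$ | $(c,\hat r,\hat p,\bar r,\infty)$ | $e_1:\bar r'\to r$, $\ e_2:\hat r'\to u$, $\ e_3:u\to\hat p'$ |

*Table 1. Consecutive codes and the arcs used in Section 4.2. In type IV, $u=\max(\hat r,\hat p)$.*

*Proof.* Let $d$ be the length of $c$. Entry $d+1$ of $s_{i-1}$ is finite. Cut $s_{i-1}$ after the first even position greater than $d$, and append $\infty$. The result is a code $s$ with $s_{i-1}\le s<s_i$, so $s=s_{i-1}$. This gives the second column.

Suppose that $s_i$ has finite entries at positions $h$ and $h+2$, with $h\ge d+2$ even. Deleting entries $h$ and $h+1$ gives a code that agrees with $s_i$ before position $h$ and is smaller at $h$. It lies strictly between $s_{i-1}$ and $s_i$, which is impossible. This gives the third column. ∎

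### 4.2 The modes

For $2\le i\le T$, mode $\mathsf z_i$ has the following arcs:

- *idle* arcs of weight $0$, namely $p\to p'$ for each odd entry $p$ of $c$ and $r'\to r$ for each even entry $r$ of $c$;
- the *active* arcs of Table 1, each of weight $-\pi_i$, where $\pi_i=4^{\rho(s_{i-1})}$.

Active arcs touch no event in $c$. In type IV we have

$$r,\bar r<\hat r\le u\quad\text{and}\quad\hat p\le u.\tag{5}$$

The set of all arcs of $\mathsf z_i$, called its *full flow*, is a $0$-flow from $s_{i-1}$ to $s_i$.

Let $a_i\in\{1,2,3\}$ be the number of active arcs of $\mathsf z_i$, and put $\Phi(s_j)=\sum_{i=2}^j a_i\pi_i$. Mode $\mathsf z_1$ has the arc $2'\to1$ of weight $0$ and the arc $1\to1'$ of weight $\Phi(s_T)+1$. Its only nonempty $0$-flow is its full flow, which goes from $s_T$ to $s_1$.

**Example 8.** For $n=2$, the three modes are

$$
\begin{aligned}
\mathsf z_1:&\quad x_1(k+1)\ge x_1(k)+37,\qquad x_2(k+1)\le x_1(k),\\
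\mathsf z_2:&\quad x_2(k+1)\ge x_1(k)-16,\qquad x_1(k+1)\le x_2(k)+16,\\
\mathsf z_3:&\quad x_2(k)\le x_1(k)+4.
\end{aligned}
$$

After $\mathsf z_1$ we have $x_1-x_2\ge37$. After $\mathsf z_1\mathsf z_2$ we have $x_2-x_1\ge5$, which $\mathsf z_3$ forbids.

Define the *reduced weight* of a $0$-flow $F$ as
$$\mathrm{wt}(F)+\Phi(\mathrm{out}(F))-\Phi(\mathrm{in}(F)).$$
Passing to reduced weights does not change the weight of any circuit. The full flow of $\mathsf z_1$ has reduced weight $1$, and all other full flows have reduced weight $0$.

**Lemma 9.** *Let $F$ be a $0$-flow of $\mathsf z_i$, $i\ge2$, other than the full flow. Put $s=\mathrm{in}(F)$ and $t=\mathrm{out}(F)$. The reduced weight of $F$ is at most $0$ if $s\ge t$, and at most $-1$ if $s<t$.*

*Proof.* The first claim holds because the weights are nonpositive and $\Phi$ is increasing. Assume $s<t$. Then $F$ contains an active arc, so $\mathrm{wt}(F)\le-\pi_i$.

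*Step 1: in type IV, if $e_2\in F$ and $e_3\notin F$, then $u=\hat r$.* In this situation, $s$ and $t$ have their $+1$ entries at the same events. Suppose $u>\hat r$. By (5), the largest event at which $s$ and $t$ differ is $u$, and there $s$ has entry $-1$. Hence $s>t$, a contradiction.

*Step 2: $F$ omits an idle arc.* Suppose that it contains all of them. A $0$-flow has equally many forward and backward arcs. In types I–III, this forces $F$ to be full. In type IV, the active part of $F$ must be $\{e_1\}$ or $\{e_2\}$. In the first case, $s=s_{i-1}$ and $t=(c,\bar r,\infty)<s_i$, so $t\le s$. In the second case, $s=t$ by Step 1. Each case is a contradiction.

*Step 3: the skipped modes have small weights.* Let $h$ be the first position of $c$ whose idle arc is omitted. Any $+1$ entry of $s$ or $t$ produced by active arcs is at an event larger than all odd entries of $c$; for the event $u$, this follows from (5). Any $-1$ entry produced by active arcs is at an event smaller than all even entries of $c$; for $u$, this follows from Step 1.

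Consequently, the codes of $s$ and $t$ both begin with $c_1,\dots,c_{h-1}$. Their entries at position $h$ are both larger than $c_h$ if $h$ is odd, and both smaller than $c_h$ if $h$ is even. Every code between $s$ and $t$ shares this property, and hence precedes $s_{i-1}$ in the order $\sqsubset$. Therefore

$$
\Phi(t)-\Phi(s)=\sum_{j:\ s\le s_{j-1}<t}a_j\,4^{\rho(s_{j-1})}\le3\sum_{l=0}^{\rho(s_{i-1})-1}4^l=\pi_i-1 .
$$

Adding $\mathrm{wt}(F)\le-\pi_i$ completes the proof. ∎

**Theorem 10.** *For every $n\ge2$, there is an SLDI with $n$ events and $T_n$ modes $\mathsf z_1,\dots,\mathsf z_{T_n}$, each a P-TEG with finite integer windows, such that:*

- *it is boundedly consistent under every schedule that omits at least one mode;*
- *it has no consistent trajectory under $(\mathsf z_1\cdots\mathsf z_{T_n})^\omega$.*

*In particular, its shortest infeasible subschedule has length exactly $T_n$.*

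*Proof.* Take the modes constructed above. Their full flows form a circuit of weight $1$ from the zero vector to itself. Summing (3) along it gives $0\ge1$, so no trajectory is consistent under $(\mathsf z_1\cdots\mathsf z_T)^\omega$.

Consider an elementary positive circuit of $H_0$. By Lemma 9, the only arc of positive reduced weight is the full flow of $\mathsf z_1$. The circuit uses this arc exactly once, and so uses no arc of reduced weight at most $-1$. The rest of the circuit leads from $s_1$ to $s_T$. By Lemma 9, each of its increasing arcs is a full flow from some $s_{i-1}$ to $s_i$. All these arcs must therefore occur. Thus the label of every positive circuit contains every mode.

By Lemma 4, $\bar\Lambda^v\ne\emptyset$ whenever $v$ omits a mode. Choose one $v$-periodic trajectory for each such $v$ with $|v|\le T_n$, and apply Lemma 6. These subschedules are feasible in the new SLDI, while $(\mathsf z_1\cdots\mathsf z_T)^\omega$ still has no consistent trajectory. Finally, apply Theorem 5 to each nonempty proper subset of the modes. ∎

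Theorems 5 and 10 also determine how many modes must be examined together. If every set of at most $T_n$ modes can be switched arbitrarily, then so can the whole set, and $T_n$ is the smallest number with this property.

### 4.3 Worst-case cycle times

Suppose that every subschedule is feasible, and write $\lambda_{\min}(v)=\min\Lambda^v$. The *worst cycle time per step* is $\sup_v\lambda_{\min}(v)/|v|$.

**Theorem 11.** *If an SLDI with $n$ events is boundedly consistent under every schedule, then its worst cycle time per step is attained by a subschedule of length at most $U_n$. For every $n\ge2$, there is such an SLDI, with $U_n$ modes that are all P-TEGs, for which no shorter subschedule attains it.*

*Proof.* Let $\mu$ be the larger of $0$ and the maximum circuit mean of $H_1$. By (2), $\lambda_{\min}(v)$ is either $0$ or $\mathrm{wt}(\gamma)/k$ for an elementary circuit $\gamma$ with winding number $k>0$. In the second case, Lemmas 3 and 2(b) give a circuit of $H_1$ of length $k|v|$ and weight $\mathrm{wt}(\gamma)$. Hence $\lambda_{\min}(v)\le\mu|v|$. If $\mu=0$, any single mode attains equality. Otherwise, by Lemma 2(a), the label of an elementary circuit of mean $\mu$ does, and its length is at most $U_n$.

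For the example, start from the modes of Section 4.2 for $n+1$ events, before Lemma 6 is applied. Put $U=U_n$. The codes beginning with $1$ are $s_1,\dots,s_U$, and $s_U=(1,n+1,\infty)$. In $\mathsf z_2,\dots,\mathsf z_U$, the only arc touching event $1$ is the idle arc $1\to1'$. Keep these modes and delete event $1$. Their $(-1)$-flows correspond to the former $0$-flows containing $1\to1'$, so Lemma 9 applies to them.

Replace $\mathsf z_1$ by the mode with the single arc $2'\to n+1$, of weight $\Phi(s_U)+1$. This arc is a $(-1)$-flow from $s_U$ to $s_1$ with reduced weight $1$. Now reverse all arcs of all modes, which negates input and output vectors, and renumber the events $1,\dots,n$. As in the proof of Theorem 10, $H_1$ has a circuit of weight $1$ labeled $\mathsf z_1\cdots\mathsf z_U$, and every positive circuit of $H_1$ uses all $U$ modes.

The new $\mathsf z_1$ has no nonempty $0$-flow, and all other weights are nonpositive. So $H_0$ has no positive circuit, and every $\bar\Lambda^v$ is nonempty by Lemma 4. If $|v|<U$, then $\bar\Lambda^v$ contains a number $\lambda\le0$. Otherwise, (2) and Lemmas 3 and 2(b) would give a positive circuit of $H_1$ labeled by a power of $v$, which omits a mode.

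Choose a $v$-periodic trajectory for each $v$ with $|v|\le T_n$, with nonpositive increment when $|v|<U$, and apply Lemma 6. By Theorem 5, the new SLDI is boundedly consistent under every schedule. It satisfies $\lambda_{\min}(v)\le nD|v|$ for $|v|<U$. On the other hand, Lemmas 2(a) and 6 give $\lambda_{\min}(\mathsf z_1\cdots\mathsf z_U)\ge nDU+1$. ∎

## 5. An example with two modes

The SLDI of Theorem 10 has exponentially many modes and very large weights. We now show that the exponential rate does not depend on these features. The construction stores the digits of a counter in small groups of events, in such a way that a positive circuit appears only when the counter overflows.

### 5.1 Memory cells

Fix $\ell\ge2$ and put $K=T_\ell-1\ge2$. A *cell* is a group of $\ell$ nodes. Assign the codes of Section 4.1, for $\ell$ events, to the *symbols* $0,\dots,K$ in decreasing lexicographic order. Symbol $0$ thus has code $(\infty)$.

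A symbol with code $(c_1,\dots,c_{2k},\infty)$ has *write arcs* $c_{2j-1}\to c_{2j}$ for $1\le j\le k$, and *read arcs* $c_{2j}\to c_{2j+1}$ for $0\le j\le k$. Here $c_0$ and $c_{2k+1}=\infty$ denote an *entry node* and an *exit node* outside the cell.

**Lemma 12** (cf. [6]). *In the graph formed by the write arcs of $\eta$ and the read arcs of $\xi$, the exit node is reachable from the entry node if $\xi=\eta$. It is not reachable if $\xi>\eta$.*

*Proof.* The first claim is immediate. Let $\xi>\eta$, let $c$ and $\hat c$ be the codes of $\eta$ and $\xi$, and let $h$ be the first position where they differ. Then $\hat c_h<c_h$. A path from the entry node is forced through $c_1,\dots,c_{h-1}$.

If $h$ is odd, its next node is $\hat c_h$. This node is neither an even entry of $\hat c$ nor, by monotonicity, an odd entry of $c$. If $h$ is even, its next node is $c_h$. This node is neither an odd entry of $c$ nor, by monotonicity, an even entry of $\hat c$. In both cases, no arc leaves the node. ∎

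### 5.2 A counter

Fix $m\ge2$. Consider a machine with states $q_1,\dots,q_m,\mathsf{carry},\mathsf{copy},\mathsf{halt}$. An instruction $(q,\xi,\eta,\hat q)$ goes from state $q$ to state $\hat q$, reads $\xi$, and writes $\eta$. The instructions are

$$
\begin{array}{lll}
(q_j,0,0,q_{j+1})\ \ (j<m), & (q_m,0,K,\mathsf{carry}),\\
(\mathsf{carry},\xi,\xi+1,\mathsf{copy})\ \ (\xi\le K-2), & (\mathsf{carry},K-1,0,\mathsf{carry}), & (\mathsf{carry},K,0,\mathsf{halt}),\\
(\mathsf{copy},\xi,\xi,\mathsf{copy})\ \ (\xi\le K-1), & (\mathsf{copy},K,K,\mathsf{carry}).
\end{array}
$$

Give *index* $0$ to the instructions $(q_j,0,0,q_{j+1})$, and distinct indices $1,\dots,M$ to the other $M=2K+3$ instructions. An index determines the symbols read and written.

A *run* is a sequence of instructions with matching states that leads from $q_1$ to $\mathsf{halt}$. It is *admissible* if, at every step $\tau>m$, the symbol read is at most the symbol written at step $\tau-m$. It is *exact* if these symbols are always equal.

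**Lemma 13.** *An exact run exists. When an admissible run is divided into blocks of $m$ steps, at least $K^{m-1}$ different sequences of indices occur among the blocks.*

*Proof.* The first block writes $0,\dots,0,K$. Afterwards, $K$ is written only by a step that reads $K$, and it can be read only $m$ steps after being written. The last step reads $K$. Hence, in an admissible run, $K$ is read exactly at steps $2m,3m,\dots$, up to the end of the run.

Each block after the first therefore starts in state $\mathsf{carry}$ and reads the $m-1$ base-$K$ digits of a number $X$, least significant first, followed by $K$. It halts if $X=K^{m-1}-1$. Otherwise it writes the digits of $X+1$, followed by $K$.

The first number read is $0$, each later one exceeds its predecessor by at most $1$, and the last is $K^{m-1}-1$. So all $K^{m-1}$ numbers are read, and different numbers require different sequences of indices. Reading every symbol as it was written gives the exact run. ∎

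### 5.3 Encoding in two modes

**Theorem 14.** *For every sufficiently large $n$, there is an SLDI with $n$ events and two modes, both P-TEGs with integer windows in $[0,2n]$, that has an infeasible subschedule, and whose shortest infeasible subschedule has length at least $3^{\,n-O(n\log\log n/\log n)}$.*

*Proof.* An instruction of index $i$ will be encoded by the string $\mathsf a^i\mathsf b$, called a *round*.

*Events.* The control events are $(q_j,0)$ for $j<m$, the event $(\mathsf{halt},0)$, and $(q,i)$ for $q\in\{q_m,\mathsf{carry},\mathsf{copy}\}$ and $0\le i\le M$. The other events form cells $V_i,W_i,R_i$ for $0\le i\le M$, and $Q_1,\dots,Q_{m-1}$. The total number of events is

$$(6K+m+11)(\ell+1)+1.\tag{6}$$

*Modes.* For cells $X$ and $Y$, a *copy* $X\Rightarrow Y$ consists of arcs in both directions between each unprimed node of $X$ and the corresponding primed node of $Y$. All weights are $0$ unless stated otherwise. Both modes have the backward arc $(\mathsf{halt},0)'\to(\mathsf{halt},0)$.

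Mode $\mathsf a$ also has:

- the arcs $(q,i)\to(q,i+1)'$, whenever both events exist;
- the copies $W_{i+1}\Rightarrow W_i$ and $R_i\Rightarrow R_{i+1}$ for $i<M$, and $Q_j\Rightarrow Q_j$ for all $j$.

Mode $\mathsf b$ also has:

- the copies $V_i\Rightarrow W_i$ for all $i$, $W_0\Rightarrow Q_1$, $Q_j\Rightarrow Q_{j+1}$ for $j<m-1$, and $Q_{m-1}\Rightarrow R_0$;
- on the unprimed cell $V_i$, the write arcs of the symbol written by index $i$;
- for each instruction $(q,\xi,\eta,\hat q)$ of index $i$, the read arcs of $\xi$ on the unprimed cell $R_i$, with entry node $(q,i)$ and exit node $(\hat q,0)'$;
- the *start arc* $(\mathsf{halt},0)\to(q_1,0)'$, of weight $1$.

*Paths are runs.* In a strip, the copies join the occurrences of cells into disjoint chains, since each occurrence has at most one predecessor and one successor. Write arcs can lie only on the first cell of a chain, and read arcs only on the last. The read arcs on a chain belong to a single instruction, because instructions of index $0$ read symbol $0$ and touch no cell. For reachability, each chain can be contracted to one cell.

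Consider a path from the head of a start arc to its first node of the form $(\mathsf{halt},0)$. Let $\mathsf a^{i_1}\mathsf b,\mathsf a^{i_2}\mathsf b,\dots$ be the rounds following the slice of the start arc. If the path begins round $\tau$ at $(q,0)$ with $q\ne\mathsf{halt}$, it is forced to $(q,i_\tau)$. It must then enter the read arcs of the instruction with state $q$ and index $i_\tau$. The only control node it can reach next is the exit node $(\hat q,0)$, at the beginning of round $\tau+1$. The rounds traversed thus encode a run.

Now follow the chain that starts at $V_{i_\tau}$ in the $\mathsf b$-slice preceding round $\tau$. It is in $W_{i_\tau}$ when that round begins, reaches $W_0$ after $i_\tau$ letters $\mathsf a$, and is in $Q_1$ when the round ends. It is in $R_0$ when round $\tau+m$ begins, and ends at $R_{i_{\tau+m}}$. So step $\tau+m$ reads the chain carrying the symbol written at step $\tau$. By Lemma 12, the run is admissible.

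Conversely, if the rounds encode the exact run, then such a path exists. Indeed, the first $m$ steps read $0$, and Lemma 12 applies to all later steps.

*An infeasible subschedule.* Let $v$ be $\mathsf b$ followed by the rounds of the exact run. The first start arc, the path just described, and the backward arcs at $(\mathsf{halt},0)$ form a circuit of weight $1$ in the strip. So no trajectory is consistent under $v^\omega$.

*Short subschedules.* Let $|v|<K^{m-1}$. In the infinite strip of $v$, the position modulo $|v|$ at which a block starts determines its $m$ rounds. By Lemma 13, no path leads from the head of a start arc to a node $(\mathsf{halt},0)$. Assign time $1$ to the nodes reachable from heads of start arcs, and time $0$ to all others. All arcs of weight $0$ are satisfied, and each start arc goes from time $0$ to time $1$. This gives a consistent $v$-periodic trajectory with increment $0$.

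*Parameters.* Take
$$\ell=\Big\lfloor\tfrac12\log_3n\Big\rfloor,\qquad m=\Big\lfloor\frac{n-1}{\ell+1}\Big\rfloor-6K-11 .$$
Then $K\le\sqrt n$, and $\ell,m\ge2$ for large $n$. By (6), at most $n$ events are used; add isolated events to reach $n$. Apply Lemma 6, with $D=1$, to the trajectories of the short subschedules. These subschedules become feasible, the long one remains infeasible, and all windows lie in $[0,2n]$.

Since $T_\ell\ge3^\ell/(2\ell+1)$, we have $\log_3K=\ell-O(\log\ell)$. Hence

$$
\log_3K^{m-1}\ge\Big(\frac n{\ell+1}-O(\sqrt n)\Big)\big(\ell-O(\log\ell)\big)=n-O\Big(\frac{n\log\log n}{\log n}\Big).\qquad∎
$$

## 6. Final remarks

The periodic analysis of [1] is enough to certify an SLDI under arbitrary switching, but the periods to be examined reach exactly $T_n$ for bounded consistency and exactly $U_n$ for the worst cycle time per step. By Theorems 5 and 14, the period required for bounded consistency with two modes is $3^{n-o(n)}$. Its exact value for a fixed number of modes is not determined here.

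Our examples consist of P-TEGs, but we do not claim that they arise from single-robot processing networks. The route of the robot imposes additional structure on the modes, and it remains to be seen whether that structure permits shorter tests.
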